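# Approximation of Quasi-Bregman Nonexpansive Mappings by Products of Half-Space Projections in Spaces Containing $\ell_q^n$, $q\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a reflexive Banach space that contains $\ell_q^n$ uniformly for some $q\ne2$, for instance an infinite-dimensional $L^q$ with $1<q<\infty$, $q\neq 2$. Let $f$ be a strongly coercive convex function that is bounded, uniformly Fréchet differentiable, and totally convex on bounded sets, and let $F\subset E$ be nonempty and compact. We show that a continuous mapping is a limit, uniformly on compact sets, of products of right Bregman projections onto dual half-spaces containing $F$ if and only if it does not increase the Bregman distance to any point of $F$. In this setting, every continuous right Bregman strongly nonexpansive mapping of $E$ with nonempty compact fixed point set is therefore a limit of products of conjugate resolvents whose common fixed points form the same set. We also give an application to convex feasibility problems.

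## 1. Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$. For a differentiable convex function $f:E\to\mathbb R$ we write $\partial_vf(x)=\langle\nabla f(x),v\rangle$. Its *Bregman distance* [1] is $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$, and

$$D_f(x,p)-D_f(z,p)-D_f(x,z)=\langle\nabla f(z)-\nabla f(p),x-z\rangle. \tag{1}$$

Our standing assumption is the following.

**(H)** $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and on bounded sets $f$ is bounded, uniformly Fréchet differentiable, and totally convex.

On bounded sets, $f$ is then uniformly convex [2] and $\nabla f$ is uniformly continuous [3]. The conjugate $f^*$ also satisfies (H), and $\nabla f^*=(\nabla f)^{-1}$ [4, Section 3.6]. The usual example is $\|x\|^r$, $r>1$, on a uniformly convex and uniformly smooth space.

Following [5, 6], a mapping $T:C\to E$, where $C\subset E$, is said to be

(i) *right quasi-Bregman nonexpansive* with respect to a nonempty set $F$ if

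$$D_f(Tx,p)\le D_f(x,p),\qquad x\in C,\ p\in F; \tag{2}$$

(ii) *right Bregman strongly nonexpansive* with respect to $F$ if, moreover, $D_f(x_n,Tx_n)\to0$ whenever $\{x_n\}$ is bounded, $p\in F$, and $D_f(x_n,p)-D_f(Tx_n,p)\to0$;

(iii) *right Bregman firmly nonexpansive* if $\langle\nabla f(Tx)-\nabla f(Ty),(x-Tx)-(y-Ty)\rangle\ge0$ for all $x,y\in C$.

When $F$ is not mentioned, it is the fixed point set $F(T)$.

The simplest examples move every point in one fixed direction. For $v\in E\setminus\{0\}$ and $c\in\mathbb R$, call $H_{v,c}=\{x:\partial_vf(x)\le c\}$ a *dual half-space*, and put

$$P_{v,c}\,x=x-\mu v,\qquad \mu=\min\{t\ge0:\ \partial_vf(x-tv)\le c\}. \tag{3}$$

For $z=P_{v,c}x$ and $p\in H_{v,c}$, the right side of (1) is nonnegative. Hence $P_{v,c}$ is the right Bregman projection onto $H_{v,c}$, and it has all three properties.

Martín-Márquez, Reich, and Sabach [5, 6] developed the theory of these classes, including the stability of (ii) under composition. The mappings in (iii) are the conjugate resolvents $(I+A\circ\nabla f)^{-1}$ of monotone operators $A:E^*\to2^E$; see [5] and Bauschke, Wang, and Yao [7]. Zegeye and Shahzad [8] studied Halpern's iteration first for general right Bregman strongly nonexpansive mappings, and then for products of conjugate resolvents and of projections with a common fixed point. Condition (H) is their assumption on $f$, with cofiniteness strengthened to strong coercivity.

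In all this work one passes from concrete products to an abstract class. We ask how much is lost in doing so: *which mappings satisfying (2) can be approximated by products of projections that leave $F$ fixed?*

In a Hilbert space with $f=\|\cdot\|^2$ much is lost. Products of linear orthogonal projections were described by Oikhberg [9], and long products of projections can behave badly, as shown by Hundal [10] and by Kopecká and Paszkiewicz [11]. All such products are nonexpansive, however, and (2) does not imply this. Density theorems for compositions of nonlinear flows appear in [12, 13]. Their main examples rely on affine maps or affine invariance, which the constraint (2) excludes. We know of no earlier answer to the question outside Hilbert spaces.

Our purpose is to show that nothing is lost, for continuous mappings and compact $F$, when $E$ *contains $\ell_q^n$ uniformly* for some $q\neq2$. This means that the spaces $\ell_q^n$ embed in $E$ with bounded distortion. By the Maurey–Pisier theorem [14], an infinite-dimensional space fails this condition only if it has type $2-\varepsilon$ and cotype $2+\varepsilon$ for every small $\varepsilon>0$. The result holds for every $f$ satisfying (H), and projections onto dual half-spaces suffice.

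The proof borrows four known devices: Milman's concentration theorem [15], a Ramsey argument as in Brunel and Sucheston [16], slow turning by many projections as in [10, 11], and the combination of commutators with polynomial approximation used by Li and Khaneja [17] for ensembles of rotations.

## 2. Preliminaries

Fix a nonempty compact set $F\subset E$ and put

$$\sigma(v)=\max_{p\in F}\partial_vf(p),\qquad \widetilde F=\nabla f^*\big(\overline{\operatorname{conv}}\,\nabla f(F)\big)=\{x:\partial_vf(x)\le\sigma(v)\text{ for all }v\}.$$

The set $\widetilde F$ is compact. The difference of the two sides of (2) is affine in $\nabla f(p)$, so (2) for $F$ implies (2) for $\widetilde F$.

An *$F$-product* is a finite composition of mappings $P_{v,c}$ with $c\ge\sigma(v)$, that is, with $F\subset H_{v,c}$. A continuous m from a subset of $E$ into $E$ is *realizable* if, on each compact subset of its domain, it is a uniform limit of $F$-products.

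Realizability passes to limits that are uniform on compact sets. It also passes to compositions: approximate the outer mapping first, and then use the continuity of the chosen product (Lemma 2).

By the *moduli* of $f$ we mean its rate of growth and, on each ball, its bounds, its modulus of convexity, and the modulus of continuity of $\nabla f$.

**Lemma 1** (cf. [5]). *There is a continuous mapping $Q:E\to\widetilde F$ with $\langle\nabla f(Qx),x-Qx\rangle\ge\sigma(x-Qx)$. In particular, $D_f(Qx,p)\le D_f(x,p)-D_f(x,Qx)$ for $p\in F$.*

*Proof.* Let $\nabla f(Qx)$ be the unique minimizer of $f^*-\langle\cdot,x\rangle$ on the compact convex set $\nabla f(\widetilde F)$. Apply the optimality condition and (1). ∎

**Lemma 2.** *The mapping $(x,v,c)\mapsto P_{v,c}x$ is bounded and uniformly continuous on bounded sets on which $\|v\|$ is bounded away from zero. The estimates depend on $f$ only through its moduli.*

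*Proof.* If $\mu>0$ in (3), then $f(x-\mu v)\le f(x)-\mu c$, which bounds $\mu$. On bounded sets the function $t\mapsto\partial_vf(x-tv)-c$ depends uniformly continuously on $(x,v,c)$. By uniform convexity, it drops by at least a fixed positive amount on each interval of a given length. ∎

**Lemma 3** (see [15, Chapter 2]). *Given $d,k\in\mathbb N$ and $\delta>0$, there is $n$ such that any $k$ real $1$-Lipschitz functions on the unit sphere of $\ell_2^n$ have oscillation at most $\delta$ on the unit sphere of a common $d$-dimensional subspace.*

The statement for $k$ functions follows from $k$ applications of the statement for one.

**Definition 4.** Let $V$ be a finite-dimensional normed space, let $\Lambda\ge1$, and give $Z=E\times V$ the norm $\|x\|+\|t\|$. A function $g:Z\to\mathbb R$ is a *$\Lambda$-extension* of $f$ if $g(x,-t)=g(x,t)$ and there is a net of linear maps $L_\nu:V\to E$ with

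$$\|t\|\le\|L_\nu t\|\le\Lambda\|t\|,\qquad g(x,t)=\lim_\nu f(x+L_\nu t)\quad\text{for all }(x,t)\in Z.$$

We identify $E$ with $E\times\{0\}$ and $V$ with $\{0\}\times V$. Projections and $F$-products in $Z$ are formed with $g$.

**Lemma 5.** *Let $g$ be a $\Lambda$-extension of $f$.*

(i) *The function $g$ satisfies (H), with moduli depending only on $\Lambda$ and those of $f$. Moreover, $\nabla g(x,0)=(\nabla f(x),0)$.*

(ii) *Let $K\subset E$ be compact and $\Psi:K\to E$. If an $F$-product in $Z$ is within $\varepsilon$ of $\Psi$ on $K$, then some $F$-product in $E$ is within $2\Lambda\varepsilon$ of $\Psi$ on $K$.*

*Proof.* Put $J_\nu(x,t)=x+L_\nu t$.

(i) Convexity and the upper bounds for $f$ and its symmetric second differences pass to the limit. So $g$ is differentiable, and convexity gives

$$\partial_{J_\nu a}f(J_\nu z)\longrightarrow\partial_ag(z),\qquad a,z\in Z. \tag{4}$$

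This controls the modulus of continuity of $\nabla g$. Evenness gives the formula for $\nabla g(x,0)$. Since $\nabla f$ is onto, (4) shows that $L_\nu t\to0$ weakly. Therefore

$$\liminf_\nu\|x+L_\nu t\|\ge\max\{\|x\|,\|t\|-\|x\|\}\ge\tfrac13(\|x\|+\|t\|),$$

and so uniform convexity and strong coercivity also pass to the limit.

(ii) Replace each factor $P_{a,c}$ of the given product $T$ by $P_{J_\nu a,c_\nu}$, where $c_\nu=\max\{c,\sigma(J_\nu a)\}$. This gives an $F$-product $T_\nu$ in $E$. By equicontinuity, (4) is uniform for $z\in F$, so $c_\nu\to c$. From (3) and (4) we get $P_{J_\nu a,c_\nu}J_\nu z-J_\nu P_{a,c}z\to0$ for every $z$. Lemma 2 now yields $T_\nu x-J_\nu Tx\to0$ uniformly on $K$. Finally, $J_\nu\Psi x=\Psi x$ and $\|J_\nu\|\le\Lambda$. ∎

By (i), $\sigma(v+t)=\sigma(v)$ for $v\in E$ and $t\in V$. In particular, for $a\in V\setminus\{0\}$ the mapping $M_a=P_{a,0}P_{-a,0}$ is an $F$-product. It sends $z$ to the minimizer of $g$ on the line $z+\mathbb Ra$.

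Below, $|\cdot|$ denotes the Euclidean norm.

**Lemma 6.** *Let $E$ contain $\ell_q^n$ uniformly, $1<q<\infty$. There is $\Lambda$ such that, for all $m,d\in\mathbb N$, the function $f$ has a $\Lambda$-extension in which $V$ is the $\ell_q$-sum of $2m$ copies of $\ell_2^d$ and*

$$g(x,t_1,\dots,t_{2m})=G(x,|t_1|,\dots,|t_{2m}|). \tag{5}$$

*Moreover, for $u\in[0,\infty)^m$, the value*

$$G(x,\underbrace{0,\dots,0}_{j},u_1,\dots,u_m,\underbrace{0,\dots,0}_{m-j}) \tag{6}$$

*does not depend on $j\in\{0,\dots,m\}$.*

*Proof.* Each $\ell_2^n$ embeds with distortion at most $2$ in some $\ell_q^{n'}$. Hence there is $\Lambda$ such that every finite $\ell_q$-sum of spaces $\ell_2^{n_1},\dots,\ell_2^{n_M}$ has an embedding $L$ into $E$ with $\|t\|\le\|Lt\|\le\Lambda\|t\|$.

Fix a finite set $X\subset E$ and $R,\delta>0$. For $x\in X$ and $\|t\|\le R$, the functions $t\mapsto f(x+Lt)$ have a bound and a Lipschitz constant that do not depend on $M$ or the $n_i$.

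Given $M$, choose $n_1,\dots,n_M$ successively. Take $n_i$ so large that Lemma 3 applies, with accuracy of order $\delta/M$, to functions of $t_i/|t_i|$ indexed by a $\delta/M$-net of the other parameters. These parameters are $x$, $|t_i|$, the vectors $t_j\in\ell_2^{n_j}$ for $j<i$, and vectors $t_j$ in $d$-dimensional spaces for $j>i$. Now select $d$-dimensional subspaces of the blocks in the order $i=M,M-1,\dots,1$. On their sum, $f(x+Lt)$ changes by $O(\delta)$ under orthogonal transformations of the blocks.

Each $m$-element set of blocks defines a function on $X$ times the $R$-ball of the $\ell_q$-sum of $m$ copies of $\ell_2^d$. These functions lie in a totally bounded family that does not depend on $M$. If $M$ was taken large enough, Ramsey's theorem gives $2m$ blocks whose $m$-element subsets define functions within $\delta$ of one another. Keep only these blocks.

Finally, let $X$ and $R$ increase and $\delta\to0$, and pass to a pointwise convergent subnet. ∎

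## 3. Main Results

**Theorem 7.** *Let $E$ be a reflexive Banach space containing $\ell_q^n$ uniformly for some $q\in(1,\infty)$, $q\neq2$, and let $f$ satisfy (H). Let $F,K\subset E$ be nonempty compact sets, and let $\Phi:K\to E$ be continuous. The following are equivalent.*

(a) *$D_f(\Phi x,p)\le D_f(x,p)$ for all $x\in K$ and $p\in F$.*

(b) *For every $\varepsilon>0$ there are dual half-spaces $H_{v_1,c_1},\dots,H_{v_n,c_n}$ containing $F$ such that*

$$\|P_{v_n,c_n}\cdots P_{v_1,c_1}x-\Phi x\|<\varepsilon,\qquad x\in K.$$

We work in an extension and attach to each point a small vector whose direction serves as a label. Because $q\ne2$, this direction can be read at negligible cost in Bregman distance. We use it to switch projections on and off, so that each point follows its own path.

Let $m\ge2$ and $N\ge1$. Take the extension of Lemma 6 with $d=N+5$, and restrict it to the vectors with

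$$t_m=(s_m,w,0),\qquad t_{m+1}=(s_{m+1},w,\zeta),\qquad t_i=(s_i,0,0)\ \text{ otherwise},$$

where $s_i\in\mathbb R^{N+1}$, $w\in\mathbb R^3$, and $\zeta\in\mathbb R$. This is again a $\Lambda$-extension $g$, on a space $Z$ of points $z=(x,s,w,\zeta)$.

Let $W$ be the space of the variable $s=(s_1,\dots,s_{2m})$, and let $Z^0=\{\zeta=0\}$. The coordinate vectors are denoted by $e_0,\dots,e_N$ for $s_1$, by $k_1,k_2,k_3$ for $w$, and by $k_0$ for $\zeta$.

Where $\rho_i=|t_i|>0$, the function $\omega_i=\rho_i^{-1}\partial G/\partial\rho_i$ is positive and continuous. Where the coefficients are defined,

$$\nabla_{s_i}g=\omega_is_i,\qquad\nabla_wg=(\omega_m+\omega_{m+1})w,\qquad\partial_{k_0}g=\omega_{m+1}\zeta. \tag{7}$$

Put $\kappa=1+\omega_m/\omega_{m+1}$ on the open set $\{\rho_m\rho_{m+1}>0\}$, which contains $\{w\neq0\}$.

For a nonzero vector $a$ in the $(s,w)$-space and $z\in Z^0$, let $S_az=z+\tau a$, where $\tau$ is the unique zero of the strictly increasing function $\tau\mapsto\int_0^1\partial_ag(z+r\tau a)\,dr$. This *reflection* is continuous in $(a,z)$. It fixes $z$ when $\partial_ag(z)=0$. Otherwise it exchanges $z$ with the other point of $z+\mathbb Ra$ at which $g$ has the same value.

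**Lemma 8.** *Every reflection $S_a:Z^0\to Z^0$ is realizable.*

*Proof.* Put $a_j=\cos(\pi j/n)k_0+\sin(\pi j/n)a$, $z_0=z$, and $z_j=M_{a_j}z_{j-1}$ for $1\le j\le n$. All estimates below are uniform for $z$ in a compact subset of $Z^0$.

The points $z_j$ are bounded, since $g(z_j)\le g(z)$. As $M_{a_{j-1}}$ fixes $z_{j-1}$, Lemma 2 gives $\max_j\|z_j-z_{j-1}\|\to0$. Also $\partial_{a_j}g(z_{j-1})=O(1/n)$. Hence

$$0\le g(z_{j-1})-g(z_j)\le\langle\nabla g(z_{j-1}),z_{j-1}-z_j\rangle=o(1/n).$$

It follows that $g(z_j)\to g(z)$ uniformly in $j$. Since $g$ is even in $\zeta$, we have $z_n\in z+\mathbb Ra$.

Write $(\partial_{k_0}g,\partial_ag)(z_j)=\lambda_j(-\sin(\pi j/n),\cos(\pi j/n))$. Then $\max_j|\lambda_j-\lambda_{j-1}|\to0$. Fix $\delta>0$, and suppose that $g(z)$ exceeds the minimum of $g$ on $z+\operatorname{span}\{k_0,a\}$ by at least $\delta$. For large $n$ the $|\lambda_j|$ are then bounded away from zero, so the $\lambda_j$ have constant sign. Thus $\partial_ag(z_n)=-\lambda_n$ and $\partial_ag(z)=\lambda_0$ have opposite signs, and $z_n\to S_az$.

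For the remaining points $z$, uniform convexity places both $z_n$ and $S_az$ near the minimizer, at a distance that tends to $0$ with $\delta$. ∎

Let $\Gamma$ be the group generated by the reflections $S_a$ with $a\in W$. Its elements are realizable, leave $x$ and $w$ unchanged, and commute with rotations of $w$. Its orbits are

$$\Gamma z=\{u\in z+W:\ g(u)=g(z)\},$$

because $S_{u-z}z=u$ for every $u\neq z$ in the set on the right.

Let $\mathcal O$ be the set of those $z\in Z^0$ for which $\kappa$ takes at least two values on $\Gamma z$. It is open in $Z^0$. The next lemma is the only place where $q\neq2$ is used.

**Lemma 9.** *Given $R>0$ and $r_0\in(0,1]$, the following holds for all large $m$: if $\|x\|\le R$ and $s=(s_1,0,\dots,0)$ with $r_0\le|s_1|\le1$, then $z=(x,s,0,0)\in\mathcal O$.*

*Proof.* Let $h(u)$ be the value in (6), extended to $\mathbb R^m$ so as to be even in each coordinate. It is strictly convex and $C^1$, with minimum $f(x)$ at $0$.

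By Lemma 5(i), $g(z)-f(x)$ lies between two positive constants that do not depend on $m$. For the same reason, there are $\alpha,\beta>0$, independent of $m$ and $z$, such that the level set $\Sigma=\{h=g(z)\}$ lies in $\{\alpha\le\|u\|_q\le\beta\}$.

Suppose that $z\notin\mathcal O$. Then $\omega_m/\omega_{m+1}$ has a single value $\lambda>0$ on $\Gamma z$. Taking $j=m-i$ in (6), we obtain

$$\frac{1}{u_i}\frac{\partial h}{\partial u_i}=\frac{\lambda}{u_{i+1}}\frac{\partial h}{\partial u_{i+1}},\qquad 1\le i<m,$$

at every point of $\Sigma$ with no zero coordinate. By continuity, $\nabla h(u)$ is parallel to $(\lambda^{-i}u_i)_i$ on all of $\Sigma$. Hence $\sum_i\lambda^{-i}u_i^2$ is constant on this connected $C^1$ hypersurface.

So $\Sigma$ is an ellipsoid whose axes are the coordinate axes, with semiaxes $d_i\in[\alpha,\beta]$. It contains $m^{-1/2}(d_1,\dots,d_m)$, which forces $m^{|1/q-1/2|}\le\beta/\alpha$. This is false for large $m$. ∎

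Call $z\in Z^0$ *labelled* if $s_2=\dots=s_{2m}=0$ and the $e_0$-coordinate of $s_1$ is positive. Its *label* is the unit vector $\ell(z)=s_1/|s_1|$.

**Lemma 10.** *Let $\varphi$ be a continuous real function on the unit sphere of $\mathbb R^{N+1}$, and let $\Omega$ be a skew-symmetric $3\times3$ matrix. The mapping that replaces $w$ by $e^{\varphi(\ell(z))\Omega}w$ is realizable on the labelled points of $\mathcal O$.*

*Proof.* Let $\theta$ be a continuous function on $Z^0\cap\{w\ne0\}$ that is invariant under rotations of $w$. Denote by $U_{\theta\Omega}:Z^0\to Z^0$ the mapping that replaces $w$ by $e^{\theta(z)\Omega}w$ and fixes the points with $w=0$. Let $\mathcal A$ be the set of those $\theta$ for which $U_{\theta\Omega}$ is realizable for every skew-symmetric $\Omega$.

The approximating mappings used below change only $w$ and do not increase $|w|$. Their error on $\{|w|\le\delta\}$ is therefore $O(\delta)$, and it suffices to check convergence on compact subsets of $\{w\ne0\}$.

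*Step 1: $\kappa\in\mathcal A$.* Take a closed polygon $0=a_0,a_1,\dots,a_M=0$ in the $w$-space, and apply $M_{k_0+\tau a_j}$ for $j=1,\dots,M$. The resulting product maps $Z^0$ into itself, preserves $x$ and $s$, and does not increase $g$. Hence it does not increase $|w|$.

By (7), the intermediate points $z^{(j)}$ satisfy

$$\zeta^{(j)}=-\tau\kappa(z^{(j)})\langle a_j,w^{(j)}\rangle,\qquad w^{(j)}-w^{(j-1)}=\tau(\zeta^{(j)}-\zeta^{(j-1)})a_j.$$

By Lemma 2, $z^{(j)}\to z$ as $\tau\to0$. Thus, uniformly on compact subsets of $\{w\neq0\}$,

$$w^{(M)}=w-\tau^2\kappa(z)Bw+o(\tau^2),\qquad B=\sum_ja_j(a_j-a_{j-1})^{\mathsf T}.$$

For polygons approaching a circle through the origin, $B$ tends to $\oint a\,da^{\mathsf T}$. A suitable plane, radius, and orientation make this limit equal to $-\Omega$.

Given $\beta>0$, fix a fine polygon and take $\tau^2=1/n$ with $n$ large. The product then replaces $w$ by $e^{\kappa(z)\Omega/n}w$, with error at most $\beta/n$. During $n$ repetitions, $|w|$ changes by at most $\beta$. Since $\kappa$ depends only on $(x,s,|w|)$, it stays close to its initial value. Letting $\beta\to0$ gives $U_{\kappa\Omega}$.

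*Step 2: $\mathcal A$ is an algebra containing the constants and all functions $\kappa\circ\gamma$, $\gamma\in\Gamma$.* It is a vector space, because angles of rotation about a fixed axis add. It contains the constants by Lemma 8, since a fixed rotation of $w$ is a product of two reflections. It is invariant under $\Gamma$, because $\gamma^{-1}U_{\theta\Omega}\gamma=U_{(\theta\circ\gamma)\Omega}$. Finally, it is closed under multiplication, because

$$\big(e^{\theta\Omega/n}e^{\theta'\Omega'/n}e^{-\theta\Omega/n}e^{-\theta'\Omega'/n}\big)^{n^2}\longrightarrow e^{\theta\theta'[\Omega,\Omega']}$$

and every skew-symmetric $3\times3$ matrix is a commutator of two such matrices.

*Step 3: $\mathcal A$ distinguishes labels.* For points with $w\ne0$, write $z\sim z'$ if $\kappa(\gamma z)=\kappa(\gamma z')$ for all $\gamma\in\Gamma$. This equivalence relation is $\Gamma$-invariant. Suppose that two labelled points $z,z'\in\mathcal O$ satisfy $z\sim z'$ but have different labels. By (7), the restrictions $\xi$ and $\xi'$ of $\nabla g(z)$ and $\nabla g(z')$ to $W$ are linearly independent.

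For $a\in\ker\xi'\setminus\{0\}$ we have $S_az\sim S_az'=z'\sim z$. These points $S_az$ form a connected set $Y\subset\Gamma z$. It contains $z$, as one sees by taking $a\in\ker\xi\cap\ker\xi'$. It also contains other points, obtained for $a\notin\ker\xi$.

By strict convexity, the height $\langle\xi,z-u\rangle$ is positive for $u\in\Gamma z\setminus\{z\}$. So the heights of the points of $Y$ fill an interval $[0,h_0]$ with $h_0>0$.

Let $u\in\Gamma z$ have height at most $h_0$, and take $u'\in Y$ of the same height. If $u\neq u'$, then $u-u'\in\ker\xi$, so $S_{u-u'}$ fixes $z$ and sends $u'$ to $u$. In either case $u\sim z$.

The class of $z$ thus contains a neighborhood of $z$ in $\Gamma z$. By transitivity of $\Gamma$, all classes in $\Gamma z$ are relatively open. Since $\Gamma z$ is connected, $\kappa$ is constant on it. This contradicts $z\in\mathcal O$.

By the Stone–Weierstrass theorem, $\varphi\circ\ell$ is therefore a uniform limit of members of $\mathcal A$ on every compact set of labelled points of $\mathcal O\cap\{w\ne0\}$. ∎

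**Lemma 11.** *Let $L$ be a compact set of labelled points with $w=0$. Let $v\in E\setminus\{0\}$, and let $c\ge\sigma(v)$ be a continuous function on the unit sphere of $\mathbb R^{N+1}$. Put $\Psi z=P_{v,c(\ell(z))}z$. If every segment $[z,\Psi z]$, $z\in L$, lies in $\mathcal O$, then $\Psi$ is realizable on $L$.*

*Proof.* Write $\Psi z=z-\mu_zv$, and let $\alpha>0$ be small. For $0<\eta\le\alpha$, let $L'$ be the compact set of points

$$u=z-\mu v-\beta e_0+w,\qquad z\in L,\quad 0\le\mu\le\mu_z+\alpha,\quad 0\le\beta\le\eta,\quad|w|\le\eta.$$

For small $\alpha$ these are labelled points of $\mathcal O$. By uniform convexity and uniform continuity, we can fix $\delta>0$ and then $\eta$ so that

$$\begin{aligned}\partial_vg(u)&<c(\ell(u))-2\delta&&\text{if }\mu=\mu_z+\alpha,\\ \partial_vg(u)&>c(\ell(u))+2\delta&&\text{if }\mu\le\mu_z-\alpha.\end{aligned} \tag{8}$$

First apply $P_{\tau e_0-k_2,\,0}$ with $\tau>0$ small. By (7) and Lemma 2, this takes $L$ to points of $L'$ with $\mu=0$, $w=w_2k_2$, and $0<w_2\le\eta/2$. From now on $s$, and hence the label, does not change.

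Using compactness, choose three constants in turn:

- $b>0$ such that $\partial_{k_2}g>b$ on $L'\cap\{w_2\ge\eta/2\}$;
- $\eta_0>0$, smaller than all the values $w_2$ just produced, such that $\partial_{k_2}g<b$ on $L'\cap\{|w|\le\eta_0\}$;
- $\lambda>0$ such that

$$\partial_vg-\lambda\,\partial_{k_1}g<\sigma(v)\quad\text{on }L'\cap\{w_1\ge\eta_0\}. \tag{9}$$

For a level $c_*\ge\sigma(v)$, take a continuous function $\varphi$ with values in $[0,\pi/2]$ that equals $0$ where $c\le c_*$ and $\pi/2$ where $c\ge c_*+\delta$. A *cycle at level $c_*$* consists of four operations.

1. Rotate $w$ from $k_2$ toward $k_1$ through the angle $\varphi(\ell)$.
2. Apply $P_{v-\lambda k_1,\,c_*}$.
3. Rotate $w$ back through the same angle.
4. Apply $M_{k_1}$ and then $P_{k_2,b}$.

We claim that a cycle stays in $L'$, does not decrease $\mu$, and preserves the conditions $w=w_2k_2$ and $\eta_0\le w_2\le\eta/2$.

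If $c(\ell)\ge c_*+\delta$, then $w_1\ge\eta_0$ after the first operation. By (9) the second operation does nothing.

Suppose instead that $c(\ell)<c_*+\delta$. The second operation increases $\mu$ and $w_1\ge0$ for as long as $\partial_vg-\lambda\partial_{k_1}g>c_*$. By (9), it increases $w_1$ by at most $\eta_0$, so $|w|\le\eta$ throughout. Since $\partial_{k_1}g\ge0$, the first line of (8) shows that it stops before $\mu$ exceeds $\mu_z+\alpha$.

In both cases, the first three operations together do not decrease $w_2$, because $\sin\varphi\ge0$. The fourth sets $w_1=0$ and, by the choice of $b$ and $\eta_0$, leaves $w_2\in[\eta_0,\eta/2]$. This proves the claim. By Lemma 10, every finite sequence of cycles is realizable on the points under consideration.

Now suppose that $c(\ell)\le c_*\le c(\ell)+\delta$ and $\mu\le\mu_z-\alpha$. The second operation then starts with $w_1=0$ and, by (8), with $\partial_vg>c_*+\delta$. So it increases $\mu$ by at least a fixed positive amount.

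Choose finitely many levels so that each interval $[c(\ell),c(\ell)+\delta]$ contains one, and repeat the cycle at each level sufficiently often. At the end $|\mu-\mu_z|\le\alpha$ for all $z\in L$, and the final point is within $O(\alpha)$ of $\Psi z$. ∎

We return to $E$. The next lemma allows the levels in a product to depend on the starting point.

**Lemma 12.** *Let $E$, $f$, and $F$ be as in Theorem 7, and let $K\subset E\setminus\widetilde F$ be compact. Let $v_1,\dots,v_n\in E\setminus\{0\}$, and let $c_i:K\to[\sigma(v_i),\infty)$ be continuous. Then $\Psi x=P_{v_n,c_n(x)}\cdots P_{v_1,c_1(x)}x$ is realizable on $K$.*

*Proof.* Let $\varepsilon>0$. By Lemma 2 there are $\delta,R>0$ with the following property. If $x\in K$, $\|x'-x\|\le\delta$, and $|c_i'-c_i(x)|\le2\delta$ for all $i$, then

$$\|P_{v_i,c_i'}\cdots P_{v_1,c_1'}x'\|\le R\quad(0\le i\le n),\qquad\|P_{v_n,c_n'}\cdots P_{v_1,c_1'}x'-\Psi x\|<\varepsilon. \tag{10}$$

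*Step 1: choice of coordinates.* Let $x\ne y$ belong to $K$. Since $x\notin\widetilde F$, there is $u\in E$ with $\partial_uf(x)>\sigma(u)$ and $\partial_uf(x)\ne\partial_uf(y)$. Take $\sigma(u)\le d<d'<\partial_uf(x)$. The values of $\big((\partial_uf-d)_+,(\partial_uf-d')_+\big)$ at $x$ and at $y$ are not positive multiples of each other.

By compactness, we obtain finitely many functions

$$b_j=(\partial_{u_j}f-d_j)_+,\qquad d_j\ge\sigma(u_j),\quad 1\le j\le N,$$

and a number $\beta>0$ with two properties. First, $\max_jb_j\ge2\beta$ on $K$. Second, writing $b=(b_1,\dots,b_N)$:

(∗) If $x,y\in K$, and two vectors lying within $\beta$ of $b(x)$ and $b(y)$ in each coordinate are positive multiples of each other, then $|c_i(x)-c_i(y)|<\delta$ for all $i$.

Use this $N$ in the construction of $Z$. By Lemma 5(i), there is $r_1\in(0,\min\{\varepsilon,\delta,1\}]$, independent of $m$, such that

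$$\begin{aligned}|\partial_{v_i}g(y,t)-\partial_{v_i}f(y)|&\le\delta&&\text{if }\|y\|\le R,\ \|t\|\le r_1,\\ |\partial_{u_j}g(z)-\partial_{u_j}f(x)|&\le\beta/2&&\text{if }x\in K,\ \|z-x\|\le r_1.\end{aligned} \tag{11}$$

*Step 2: labelling.* Apply to $x\in K$ the projections $P_{\tau u_j-e_0,\,\tau d_j}$ for $j=1,\dots,N$, and call the result $z(x)$. By Lemmas 2 and 5(i), we can fix $\tau>0$, independently of $m$, so that all the intermediate points are at distance less than $r_1$ from $x$.

Choose $j$ with $b_j(x)\ge2\beta$. After the $j$th projection we have $\partial_{e_0}g\ge\tau\beta$. So the $e_0$-coordinate is at least some $r_0>0$ that does not depend on $x$ or $m$, and later projections do not decrease it. Now fix $m$ as in Lemma 9 for this $R$ and $r_0$.

Next apply $P_{\tau'u_j-e_j,\,\tau'd_j}$ for $j=1,\dots,N$, and call the result $z'(x)$. By (3) and (7), immediately after the $j$th of these projections the $e_j$-coordinate $y_j$ satisfies $\omega_1y_j=\tau'(\partial_{u_j}g-d_j)_+$. This coordinate does not change afterwards. As $\tau'\to0$, all intermediate points tend to $z(x)$, and hence

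$$\omega_1(z(x))\,y_j/\tau'\longrightarrow(\partial_{u_j}g(z(x))-d_j)_+$$

uniformly on $K$.

Fix $\tau'>0$ so small that $\|z'(x)-x\|<r_1$ and the left side is within $\beta$ of $b_j(x)$. By (∗), equality of the labels of $z'(x)$ and $z'(y)$ implies $|c_i(x)-c_i(y)|<\delta$. Compactness and a partition of unity then give continuous functions $\tilde c_i\ge\sigma(v_i)$ on the unit sphere with $|\tilde c_i(\ell(z'(x)))-c_i(x)|\le\delta$ on $K$.

*Step 3: moving the labelled points.* Starting from $z'(x)$, apply $z\mapsto P_{v_i,\tilde c_i(\ell(z))}z$ for $i=1,\dots,n$. These mappings change only the $E$-component.

By induction, (10) and (11) show that the $i$th mapping takes this component to a point between its images under $P_{v_i,\tilde c_i+\delta}$ and $P_{v_i,\tilde c_i-\delta}$, formed with $f$. Thus it acts as $P_{v_i,c_i'}$ for some $c_i'$ with $|c_i'-c_i(x)|\le2\delta$.

By (10) and Lemma 9, all the segments traversed lie in $\mathcal O$. So the whole construction is realizable in $Z$, by Lemma 11. Its result is within $2\varepsilon$ of $\Psi x$, and Lemma 5(ii) completes the proof. ∎

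Call a pair $(x,z)$ a *strict step* if $\langle\nabla f(z),x-z\rangle>\sigma(x-z)$. This is an open condition. By (1), it is equivalent to

$$D_f(x,p)-D_f(z,p)>D_f(x,z)\quad\text{for all }p\in F. \tag{12}$$

**Lemma 13.** *Let $E$, $f$, $F$, and $K$ be as in Lemma 12. Let $\Phi_0=I,\Phi_1,\dots,\Phi_n:K\to E$ be continuous, and suppose that every pair $(\Phi_{j-1}x,\Phi_jx)$ is a strict step. Then $\Phi_n$ is realizable.*

*Proof.* Put $a_j(x)=\Phi_{j-1}x-\Phi_jx$. By compactness and the monotonicity of $\nabla f$, the quantity $\partial_{a_j(x)}f-\sigma(a_j(x))$ has a positive lower bound on the segments $[\Phi_{j-1}x,\Phi_jx]$, $x\in K$.

Take a finite partition of unity $\{\psi_i\}$ on $K$ with small supports and points $x_i\in\operatorname{supp}\psi_i$. Put $v_{ji}=a_j(x_i)$. Starting from $x$, subtract the vectors $\psi_i(x)v_{ji}$ in the lexicographic order of $(j,i)$, and call the successive points $z_{ji}(x)$.

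For a fine partition, $z_{ji}(x)$ is uniformly close to $[\Phi_{j-1}x,\Phi_jx]$, and the last point is uniformly close to $\Phi_nx$. Hence $\partial_{v_{ji}}f(z_{ji}(x))>\sigma(v_{ji})$ whenever $\psi_i(x)>0$. Define

$$c_{ji}(x)=\max\{\sigma(v_{ji}),\ \partial_{v_{ji}}f(z_{ji}(x))\}.$$

Whether or not $\psi_i(x)=0$, the projection $P_{v_{ji},c_{ji}(x)}$ sends the preceding point to $z_{ji}(x)$. Now apply Lemma 12. ∎

*Proof of Theorem 7.* Every $F$-product satisfies (2), so (b) implies (a).

Assume (a), and let $T$ be any $F$-product. Both $D_f(Tx,Qx)$ and $D_f(\Phi x,Qx)$ are at most $D_f(x,Qx)$. By total convexity, $\|Tx-\Phi x\|<\varepsilon$ whenever $D_f(x,Qx)$ is below a positive threshold that does not depend on $T$. After removing these points from $K$, we may assume that $K\cap\widetilde F=\emptyset$.

For small $\lambda>0$, the mapping $\Phi'=(1-\lambda)\Phi+\lambda Q$ is uniformly close to $\Phi$. By Lemma 1 and convexity,

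$$D_f(\Phi'x,p)\le D_f(x,p)-\lambda D_f(x,Qx),\qquad x\in K,\ p\in F.$$

It suffices to realize $\Phi'$. Put $x'=(1-\mu)x+\mu Qx$. For small $\mu\in(0,1)$ there is $\delta>0$ such that

$$D_f(\Phi'x,p)\le D_f(x',p)-\delta,\qquad x\in K,\ p\in F. \tag{13}$$

By Lemma 1 and the strict monotonicity of $\nabla f$, the pair $(x,x')$ is a strict step.

Restrict an extension from Lemma 6 to obtain a $\Lambda$-extension $g$ on $E\times\mathbb R$. For $\beta>0$ and $\tau\in[0,1]$, define

$$z_\tau(x)=\big((1-\tau)x'+\tau\Phi'x,\ t(x,\tau)\big),$$

where $t(x,\tau)>0$ is determined by

$$g(z_\tau(x))=(1-\tau)f(x')+\tau f(\Phi'x)+\beta.$$

This number exists and is unique, since $f$ is convex and $g(y,\cdot)$ increases strictly from $f(y)$ to $\infty$ on $[0,\infty)$. The implicit function theorem and compactness show that $z_\tau(x)$ is continuous, and Lipschitz in $\tau$ uniformly on $K$.

As $\beta\to0$, both $t(x,0)$ and $t(x,1)$ tend to $0$ uniformly. Fix $\beta$ so small that $(x,z_0(x))$ is a strict step for $g$ and $z_1(x)$ is as close to $\Phi'x$ as we wish.

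Since $\nabla g(p,0)=(\nabla f(p),0)$, we have

$$D_g(z_\tau(x),p)=(1-\tau)D_f(x',p)+\tau D_f(\Phi'x,p)+\beta,\qquad p\in F.$$

By (13), this decreases by at least $\delta/n$ when $\tau$ increases by $1/n$. On the other hand, $D_g(z_\tau(x),z_{\tau+1/n}(x))=o(1/n)$ uniformly, by uniform Fréchet differentiability. For large $n$, (12) therefore shows that

$$x,\ z_0(x),\ z_{1/n}(x),\ \dots,\ z_1(x)$$

is a chain of strict steps.

The space $E\times\mathbb R$ and the function $g$ satisfy the hypotheses of the theorem, and $\widetilde F$ is unchanged. By Lemma 13, $z_1$ is realizable in $E\times\mathbb R$. Lemma 5(ii) now shows that $\Phi'$ is realizable in $E$. ∎

**Corollary 14.** *Let $E$, $f$, and $F$ be as in Theorem 7. In the space of continuous self-mappings of $E$, with uniform convergence on compact sets, the closure of the $F$-products is exactly the set of mappings that are right quasi-Bregman nonexpansive with respect to $F$.*

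**Remark 15.** The restrictions on $E$ and $F$ cannot simply be omitted.

(i) In a Hilbert space with $f=\|\cdot\|^2$ and $F=\{0\}$, all $F$-products are nonexpansive. The mapping $\Phi x=\cos(\|x\|)\,x$ satisfies (2) but is not nonexpansive.

(ii) In finite dimensions the conclusion fails for every $f$ and every singleton $F=\{p\}$. Each $P_{v,c}$ is a limit of the orientation-preserving homeomorphisms $(1-\lambda)P_{v,c}+\lambda I$. A reflection along a fixed direction, formed with $D_f(\cdot,p)$ in place of $g$, satisfies (2) and reverses orientation. By the stability of the degree, it is not realizable.

(iii) If $F$ is the noncompact set $H_{v,0}$, the only $F$-products are the mappings $P_{v,c}$ with $c\ge0$. They do not approximate $(I+P_{v,0})/2$.

We do not settle the case of nonquadratic $f$ on infinite-dimensional spaces that contain no $\ell_q^n$, $q\ne2$, uniformly.

## 4. Applications

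### 4.1. Zeros of Maximal Monotone Mappings

The following result compares the general mappings of [8, Section 3] with the products of conjugate resolvents in [8, Section 4.1].

**Theorem 16.** *Let $E$ and $f$ be as in Theorem 7. Let $T:E\to E$ be continuous and right quasi-Bregman nonexpansive, for instance right Bregman strongly nonexpansive, with $F(T)$ nonempty and compact. For every compact $K\subset E$ and every $\varepsilon>0$, there are maximal monotone operators $A_1,\dots,A_n:E^*\to2^E$ such that the mappings $T_i=(I+A_i\circ\nabla f)^{-1}$ satisfy*

$$\bigcap_{i=1}^nF(T_i)=F(T),\qquad\sup_{x\in K}\|T_n\cdots T_1x-Tx\|\le\varepsilon.$$

*Proof.* Take $F=F(T)$. Inequality (2) holds for $p\in\widetilde F$, and the choice $x=p$ shows that $\widetilde F=F$.

By Theorem 7, some $F$-product $T_{n-1}\cdots T_1$ is within $\varepsilon/2$ of $T$ on $K$. Each factor is the conjugate resolvent of the normal cone operator of a half-space of $E^*$.

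Let $A_n=(\varepsilon/2)\,\partial\operatorname{dist}(\cdot,\nabla f(F))$. Its conjugate resolvent is single-valued and everywhere defined [7, Corollary 2.4 and Proposition 4.2]. It moves each point by at most $\varepsilon/2$, and its fixed point set is $F$. ∎

### 4.2. Convex Feasibility Problems

For a nonempty closed convex set $C\subset E$, let $P_C^fx$ be the minimizer of $D_f(\cdot,x)$ on $C$. This is the projection used in Bregman's method [1]. For $f=\|\cdot\|^2$ it is Alber's generalized projection [18].

**Theorem 17.** *Suppose that $E^*$ contains $\ell_q^n$ uniformly for some $q\in(1,\infty)$, $q\ne2$, and that $f$ satisfies (H). Let $F,K\subset E$ be nonempty compact sets. A continuous mapping $\Phi:K\to E$ is a uniform limit of products $P^f_{H_n}\cdots P^f_{H_1}$, where the $H_i$ are closed half-spaces containing $F$, if and only if*

$$D_f(p,\Phi x)\le D_f(p,x),\qquad x\in K,\ p\in F.$$

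*Proof.* We have $D_{f^*}(\nabla f(x),\nabla f(p))=D_f(p,x)$. For $H=\{x:\langle v,x\rangle\le c\}$ with $v\in E^*\setminus\{0\}$, it follows that $P_H^f=\nabla f^*\circ P_{v,c}\circ\nabla f$, where $P_{v,c}$ is formed with $f^*$. Apply Theorem 7 to $f^*$, $\nabla f(F)$, and $\nabla f\circ\Phi\circ\nabla f^*$. ∎

Thus one sweep of Bregman's method can almost solve the best approximation problem on one compact set and almost stall on another, however close the two disjoint sets are.

**Corollary 18.** *Let $E$ and $f$ be as in Theorem 17. Let $F$ be nonempty, compact, and convex, let $K_0,K_1$ be disjoint compact sets, and let $\varepsilon>0$. There are closed half-spaces $H_1,\dots,H_n\supset F$ such that $T=P^f_{H_n}\cdots P^f_{H_1}$ satisfies*

$$\|Tx-x\|<\varepsilon\quad(x\in K_0),\qquad\|Tx-P_F^fx\|<\varepsilon\quad(x\in K_1).$$

*Proof.* Apply Theorem 17 to the mapping that equals $I$ on $K_0$ and $P_F^f$ on $K_1$. ∎
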